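\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Hm}{\mathrm{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Solve}{\mathrm{Solve}}

\begin{document}

\title{Maximum-Likelihood Quantum State Tomography\\ in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum state tomography (QST) reconstructs a $D$-dimensional quantum state from measurement data, and maximum likelihood (ML) is a standard way to do so.
Stochastic Q-Soft-Bayes computes an $\varepsilon$-approximate ML estimate in $\tilde O(D^4/\varepsilon^2)$ time, and later work reduced this to $\tilde O(D^3/\varepsilon^2)$.
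These methods update dense $D$-by-$D$ matrices, even when each data point is a single vector.
In this paper, we give a stochastic first-order algorithm that needs only $\tilde O(D/\varepsilon^3)$ products of a data matrix with a vector and never forms a $D$-by-$D$ matrix.
For rank-one and Pauli measurements, its time complexity is $\tilde O(D^2/\varepsilon^3)$, whatever the unknown state and the sample size.
For rank-one measurements, the dependence on $D$ is optimal up to logarithmic factors.
The algorithm builds its estimate from randomly perturbed rank-one updates, which we analyse by Stein's identity.
\end{abstract}

\section{Introduction}

Quantum state tomography (QST) is how an experimenter finds out which state a device has prepared.
The maximum-likelihood (ML) approach \cite{Hradil} returns the density matrix under which the observed outcomes are most probable.
For $q$ qubits, this matrix has $D=2^q$ rows and columns, so each power of $D$ in the cost of computing it matters.

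The underlying optimization problem is convex, but its objective has unbounded derivatives.
Lin, Hsu, and Li \cite{LHL} overcame this obstacle with Stochastic Q-Soft-Bayes, which reaches an expected optimization error of $\varepsilon$ after $O((D\log D)/\varepsilon^2)$ iterations of cost $O(D^3)$ each.
They asked whether a faster stochastic first-order method exists.
Tsai, Cheng, and Li \cite{LBSDA} answered with LB-SDA, which takes $\tilde O(D^3/\varepsilon^2)$ time.
To our knowledge, this is the best published dependence on $D$ among bounds free of the sample size.

The cubic term is natural if each data point is an arbitrary dense matrix, because about $D$ data points must be examined.
The data in QST are usually much smaller.
The outcome of a basis measurement is one vector, and the outcome of a Pauli observable is a matrix with at most two non-zero entries per row.
Such a matrix can be applied to a vector in $\tilde O(D)$ time.
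This does not remove the cubic term from the methods above, as they compute eigendecompositions of dense matrices.

In this paper, we propose an algorithm, called Shrink-and-Repair, that touches the data only through matrix-vector products.
It samples $\tilde O(D/\varepsilon^2)$ data points, as Stochastic Q-Soft-Bayes does, and performs $\tilde O(D/\varepsilon^3)$ products.
For the measurements just mentioned, the total time is $\tilde O(D^2/\varepsilon^3)$.
Up to logarithmic factors, this improves on Stochastic Q-Soft-Bayes by a factor of $D^2\varepsilon$ and on LB-SDA by a factor of $D\varepsilon$.
We also show that at constant accuracy, any algorithm must read $\Omega(D^2/\log D)$ input entries when the data are given as vectors.
A batch variant of our algorithm needs $\tilde O(\varepsilon^{-3/2})$ passes over the data, with one matrix-vector product per data point in each pass.

The difficulty is that the gradient may have many large eigenvalues, and $\tilde O(1/\varepsilon)$ rank-one updates must control all of them.
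An update along one extreme eigenvector, as in the Frank-Wolfe method, may correct only that direction.
We instead choose the update by minimizing the objective plus a random linear term.
The algorithm maintains an invariant under which this subproblem is strongly convex.
Stein's identity then shows that the solution, although fitted to a single Gaussian vector, improves the gradient on average over the whole covariance of that vector.
Logarithmically many such updates restore the invariant.

Our contribution is theoretical, and we report no experiments.
The gain in time requires fast matrix-vector products and moderate accuracy; Section \ref{sec_comparison} gives the precise range.

\subsection{Related work}

Among batch methods, QEM \cite{QEM} needs $O((\log D)/\varepsilon)$ iterations, each involving a full gradient and dense matrix functions.
The Frank-Wolfe method uses rank-one updates \cite{Hazan} and has a low-memory implementation for our objective \cite{Shinde}.
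However, its iteration bound for $N$ data points is $O(N/\varepsilon)$ \cite{ZhaoFreund}, and every iteration visits all the data.
Methods based on the Burer-Monteiro factorization \cite{BM} are fast in practice \cite{AditiBecker,Muller}; we know of no worst-case bound on their running time for ML QST.

Stochastic Q-Soft-Bayes comes from an online learning game, for which other algorithms are now available \cite{LBOMD,Zimmert,Tseng}, along with a regret lower bound \cite{LiTseng}.
All of these algorithms keep dense iterates.
We work on the optimization problem directly and make no claim about regret.

Several of our tools are borrowed.
The trace-penalized objective in Section \ref{sec_penalized} is well known and is used for ML QST by Aditi and Becker \cite{AditiBecker}.
Random vectors replace dense matrix functions in nearly linear time solvers for packing and covering semidefinite programs \cite{PTZ,ALO} and in the rank-one sketch of Carmon et al.\ \cite{Carmon}; those results concern linear objectives.
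Tracking an extreme eigenvalue through the trace of an inverse under rank-one updates goes back to Batson, Spielman, and Srivastava \cite{BSS}, and our use of Gaussian integration by parts follows Stein \cite{Stein}.
Our inner solver is SVRG \cite{SVRG}, applied to a convex sum of non-convex terms as in \cite{Shalev,Garber}.
The subsampling argument is the Hellinger-type analysis of likelihood estimators \cite{WongShen,Zhang}.
The new ingredients are the perturbed update, Proposition \ref{prop_stein}, and the scheme built on them.

\subsection{Notations}

The conjugate transpose of $M$ is $M^\Hm$, and $A\le B$ means that $B-A$ is positive semi-definite.
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.
For differentiation, we view $\mathbb C^D$ as $\mathbb R^{2D}$ with the inner product $\re u^\Hm v$.
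A standard complex Gaussian vector has $2D$ independent real coordinates of mean $0$ and variance $1/2$.
Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\log(D/\varepsilon)$.
Running times count exact arithmetic operations, and drawing a uniform or Gaussian number costs one operation.

\section{Preliminaries}

\subsection{Maximum-Likelihood Quantum State Tomography}

Let $D\ge2$, and let $\mathcal D$ be the set of $D$-by-$D$ Hermitian positive semi-definite matrices of unit trace.
The data-set consists of non-zero positive semi-definite matrices $A_1,\dots,A_N$, one for each observed outcome.
An ML estimate $\rho^\star$ minimizes
\[
f(\rho)\coloneqq-\frac1N\sum_{n=1}^N\log\tr(A_n\rho)
\]
over $\mathcal D$.
We write $f^\star\coloneqq f(\rho^\star)$.

Rescaling $A_n$ shifts $f$ by a constant.
We assume that the traces are available and normalize the data so that $\tr A_n=1$.
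By a \emph{product} we mean the computation of $A_nv$ for some $n$ and $v\in\mathbb C^D$, and we let $\tau\ge D$ bound its cost.
Then $\tau=\tilde O(D)$ for every rank-one measurement, including Pauli basis measurements, and for the Pauli observables used in the experiments of \cite{LHL}.
For unstructured matrices, $\tau=O(D^2)$.

\subsection{Trace-Penalized Formulation}\label{sec_penalized}

Our algorithm works with a subsample $B_1,\dots,B_m$ of the data-set.
For a positive definite matrix $W$ of any trace, define
\begin{align*}
F(W)&\coloneqq-\frac1m\sum_{i=1}^m\log\tr(B_iW), & \Delta(W)&\coloneqq\tr W-1+F(W)-F^\star,\\
R(W)&\coloneqq\frac1m\sum_{i=1}^m\frac{B_i}{\tr(B_iW)}, & Z(W)&\coloneqq I-R(W),
\end{align*}
where $F^\star$ is the infimum of $F$ over $\mathcal D$.
The function $\Delta$ is convex with gradient $Z$.
If $W\le W'$, then $F(W')\le F(W)$ and $Z(W)\le Z(W')$.
Since $\log x\le x-1$, we also have
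\begin{equation}\label{eq_normalize}
0\le F(W/\tr W)-F^\star\le\Delta(W).
\end{equation}

The next proposition, proved in Appendix \ref{app_basic}, shows that shrinking $W$ makes progress whenever $Z(W)$ is positive definite.

\begin{proposition}\label{prop_shrink}
If $Z(W)\ge0$, then $\Delta(W)\le\tr W-1$.
If $\gamma\in(0,1/2]$ and $Z(W)\ge2\gamma I$, then
\[
\Delta((1-\gamma)W)\le(1-\gamma)\Delta(W)+\gamma^2,\qquad Z((1-\gamma)W)\ge\gamma I .
\]
\end{proposition}

To shrink again, we must raise the lower bound on $Z$ from $\gamma I$ back to $2\gamma I$, while increasing $\Delta$ by not much more than $\gamma^2$.
We call this task \emph{repair}.

\section{Maximum-Likelihood Quantum State Tomography by Shrink-and-Repair}

We first describe the update used for repair.
We then state the algorithm and its guarantee, and compare it with earlier methods.

\subsection{Perturbed Rank-One Updates}

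Fix $W>0$ and write $c_i\coloneqq\tr(B_iW)$.
For $b\in\mathbb C^D$, consider the two functions
\[
h_0(v)\coloneqq\tfrac12v^\Hm Z(W)v-\re b^\Hm v,\qquad
h_1(v)\coloneqq\tfrac12\Delta(W+vv^\Hm)-\re b^\Hm v .
\]
For $s\in\{0,1\}$, their gradients are
\[
\nabla h_s(v)=v-b-\frac1m\sum_{i=1}^m\phi_i(v),\qquad
\phi_i(v)\coloneqq\frac{B_iv}{c_i+s\,v^\Hm B_iv}.
\]

\begin{lemma}\label{lem_hessian}
Suppose that $Z(W)\ge\gamma I$ with $\gamma>0$.
Then, as operators on $\mathbb R^{2D}$,
\[
\gamma I\le\nabla^2h_1(v)\le3Z(W+vv^\Hm)\le3I,\qquad\forall v\in\mathbb C^D .
\]
\end{lemma}

Under this assumption, both functions are $\gamma$-strongly convex and $3$-smooth.
Their minimizers, denoted by $v_0(b)=Z(W)^{-1}b$ and $v_1(b)$, are $(1/\gamma)$-Lipschitz in $b$ and vanish at $b=0$.
The following proposition is the core of the paper.
It is proved, together with the lemma, in Appendix \ref{app_stein}.

\begin{proposition}\label{prop_stein}
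Suppose that $Z(W)\ge\gamma I$ with $\gamma>0$.
Let $S$ be a Hermitian matrix, $g$ a standard complex Gaussian vector, $v=v_1(Sg)$, and $W_+=W+vv^\Hm$.
Then, for every $a\in(0,1]$,
\begin{align*}
\E\left[\Delta(W_+)\right]-\Delta(W)&\le a^2+\frac{\tr S^2}{a},\\
\E\left[\tr\left(S^2Z(W_+)^{-1}\right)\right]&\le3\left(a^2+\frac{\tr S^2}{a}\right).
\end{align*}
\end{proposition}

Take $\tr S^2=a^3$.
Then one update costs at most $2a^2$ and brings the average of $Z^{-1}$ in the state $S^2/\tr S^2$ down to $6/a$, both in expectation.
Neither bound involves $D$ or $m$.
We will take $S$ proportional to increasing powers of $Z^{-1}$, so that the updates concentrate on the small eigenvalues of $Z$.

\subsection{Shrink-and-Repair}

The algorithm has one free parameter $\gamma\in(0,1/96]$.
Set
\begin{gather*}
\ell=\log\frac D\gamma,\qquad a=96\gamma,\qquad m=\left\lceil\frac{D\ell^2}{\gamma^2}\right\rceil,\qquad K=\left\lceil\frac1\gamma\log\frac{2D}\gamma\right\rceil,\\
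p=\left\lceil\log_4\frac{DK}\gamma\right\rceil,\qquad L=\left\lceil2\log_2\frac{6\cdot64^pDKp}{\gamma^5}\right\rceil .
\end{gather*}
Notice that $\ell>4$, that $K=O(\ell/\gamma)$, and that $p$ and $L$ are $O(\ell)$.

The subroutine $\Solve_s(W,b)$ approximates $v_s(b)$ as follows.
\begin{itemize}
\item Initialize at $v=0$. Let $\eta=\gamma/(16D)$, and let $\pi$ be the probability vector with $\pi_i\propto1/c_i$.
\item Repeat the following epoch $L$ times, and then return $v$.
Set $u=v$ and compute $\nabla h_s(u)$.
Then perform $\lceil32D/\gamma^2\rceil$ steps of the form
\[
v\leftarrow v-\eta\left(\nabla h_s(u)+v-u-\frac{\phi_i(v)-\phi_i(u)}{m\pi_i}\right),
\]
each with a fresh index $i$ drawn from $\pi$.
\end{itemize}

Shrink-and-Repair is the following algorithm.
\begin{itemize}
\item Draw $B_1,\dots,B_m$ independently and uniformly from the data-set. Initialize at $W=2I$.
\item Perform $K$ stages, each consisting of two parts.
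\begin{enumerate}
\item \emph{Shrink.} Set $W\leftarrow(1-\gamma)W$.
\item \emph{Repair.} For $j=0,\dots,p-1$, draw a fresh standard complex Gaussian vector $g$ and set $b=\sqrt{a^3/D}\,g$.
Apply the map $b\leftarrow4\gamma\,\Solve_0(W,b)$ exactly $j$ times.
Then compute
\[
v=\Solve_1(W,b),\qquad W\leftarrow W+vv^\Hm+\frac{\gamma^2}{D}I .
\]
\end{enumerate}
\item Output $\hat\rho=(1-\gamma)W/\tr W+\gamma I/D$.
\end{itemize}
The matrix $W$ is stored as a multiple of $I$ plus a list of vectors, together with the numbers $c_i$.
The small multiple of $I$ in the update absorbs the errors of the subroutine.

We prove the main theorem in Appendix \ref{app_main}.

\begin{theorem}\label{thm_main}
There is an absolute constant $c>0$ with the following property.
For any data-set and any $\varepsilon\in(0,1/2]$, Shrink-and-Repair with $\gamma=c\,\varepsilon/\log^2(D/\varepsilon)$ outputs a density matrix $\hat\rho=\alpha I+UU^\Hm$, where $U$ has $\tilde O(1/\varepsilon)$ columns, such that
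\[
\E\left[f(\hat\rho)-f^\star\right]\le\varepsilon .
\]
It samples $\tilde O(D/\varepsilon^2)$ data points, stores $\tilde O(D/\varepsilon^2)$ numbers besides the input, and performs $\tilde O(D/\varepsilon^3)$ products.
Its time complexity is $\tilde O(\tau D/\varepsilon^3)$.
\end{theorem}

When the data-set is small, it is better to skip the subsampling and to solve the subproblems by a batch method.
A \emph{pass} consists of multiplying one vector by each of $A_1,\dots,A_N$.
The following result is also proved in Appendix \ref{app_main}.

\begin{proposition}\label{prop_batch}
Run Shrink-and-Repair with $\gamma$ as in Theorem \ref{thm_main}, with the whole data-set in place of the subsample, and with accelerated gradient descent in place of $\Solve_s$.
Then $\E[f(\hat\rho)-f^\star]\le\varepsilon$ after $\tilde O(\varepsilon^{-3/2})$ passes.
\end{proposition}

\begin{remark}
Pauli observables give at most $2D^2$ distinct data matrices.
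For a given $v$, all the numbers $v^\Hm Pv$, and any linear combination of the vectors $Pv$, where $P$ ranges over the Pauli matrices, can be computed with $O(D)$ Walsh-Hadamard transforms of length $D$.
After equal data points are merged, a gradient of $h_s$ therefore costs $O(D^2\log D)$.
In this setting, Proposition \ref{prop_batch} gives the time complexity $\tilde O(N+D^2/\varepsilon^{3/2})$.
\end{remark}

The output of our algorithm has only $\tilde O(D/\varepsilon)$ entries, so one might hope for a subquadratic running time.
Appendix \ref{app_lower} rules this out.

\begin{proposition}\label{prop_lower}
Let $D$ be a multiple of $8$.
Suppose that the data are given as unit vectors $a_n$, with $A_n=a_na_n^\Hm$.
A randomized algorithm that reads at most $Q$ entries of these vectors, and has expected optimization error at most $1/2$ on every such data-set, must have $Q\ge D^2/(40\log D)$.
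\end{proposition}

A product can be simulated by reading $D$ entries, so $\Omega(D/\log D)$ products are necessary as well.

\subsection{Theoretical Comparison with Existing Algorithms}\label{sec_comparison}

Table \ref{tab} lists the guarantees for measurements with $\tau=\tilde O(D)$.
The bound of Theorem \ref{thm_main} is smaller than that of LB-SDA when $\varepsilon\gg1/D$, and its memory bound is smaller when $\varepsilon\gg1/\sqrt D$, ignoring logarithmic factors.
For rank-one data and constant $\varepsilon$, Theorem \ref{thm_main} and Proposition \ref{prop_lower} determine the time complexity up to logarithmic factors.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Time & Working memory\\
\midrule
Stochastic Q-Soft-Bayes \cite{LHL} & $D^4/\varepsilon^2$ & $D^2$\\
LB-SDA \cite{LBSDA} & $D^3/\varepsilon^2$ & $D^2$\\
QEM \cite{QEM} & $(ND^2+D^3)/\varepsilon$ & $D^2$\\
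Theorem \ref{thm_main} & $D^2/\varepsilon^3$ & $D/\varepsilon^2$\\
Proposition \ref{prop_batch} & $ND/\varepsilon^{3/2}$ & $N+D/\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Complexities with classical matrix multiplication, omitting logarithmic factors.}\label{tab}
\end{table}

Two qualifications are in order.
First, with matrix multiplication in $O(D^\omega)$ time, LB-SDA can process a mini-batch of $D$ rank-one data points at once and run in $\tilde O(D^\omega/\varepsilon^2)$ time.
Our bound is then the smaller one for $\varepsilon\gg D^{2-\omega}$.
Second, for unstructured dense data, our time complexity is $\tilde O(D^3/\varepsilon^3)$.
This still improves on Stochastic Q-Soft-Bayes for $\varepsilon\gg1/D$, but it does not improve on LB-SDA.

\section{Discussions}

\subsection{Can the Dependence on the Error Be Improved?}

Our bound is the product of $\tilde O(1/\varepsilon)$ updates and $\tilde O(D/\varepsilon^2)$ products per update.
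Proposition \ref{prop_lower} says nothing about the exponent of $\varepsilon$.
We do not know whether $\tilde O(D^2/\varepsilon^2)$ time, the cost of reading a rank-one subsample once, is achievable.
Our constants and logarithmic factors are also large: the proof gives $O(D\varepsilon^{-3}\log^{12}(D/\varepsilon))$ products, and we have not tried to optimize this.

\subsection{Connection with the Frank-Wolfe Method}

A Frank-Wolfe step also shrinks the iterate and adds a rank-one matrix, but it chooses that matrix from a linearization of the objective.
The linearization is poor if the new vector is concentrated on a few data points, and this forces short steps.
The function $h_1$ keeps the logarithms, so it penalizes such concentration directly.
Rank-one subproblems of this kind are non-convex in general.
The invariant $Z(W)\ge\gamma I$ makes ours convex, and the same invariant bounds the variance of the stochastic gradients in the inner solver.

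\appendix

\section{Proof of Proposition \ref{prop_shrink}}\label{app_basic}

Let $\sigma$ minimize $F$ over $\mathcal D$, so that $\Delta(\sigma)=0$.
If $Z(W)\ge0$, then convexity and the identity $\tr(R(W)W)=1$ give
\[
\Delta(W)\le\tr\left(Z(W)(W-\sigma)\right)\le\tr(Z(W)W)=\tr W-1 .
\]
Now let $Z(W)\ge2\gamma I$.
Since $-\log(1-\gamma)\le\gamma+\gamma^2$ for $\gamma\le1/2$,
\begin{align*}
\Delta((1-\gamma)W)&=\Delta(W)-\gamma\tr W-\log(1-\gamma)\\
&\le\Delta(W)-\gamma(\tr W-1)+\gamma^2\le(1-\gamma)\Delta(W)+\gamma^2 .
\end{align*}
Finally, $R((1-\gamma)W)=R(W)/(1-\gamma)\le\frac{1-2\gamma}{1-\gamma}I\le(1-\gamma)I$.

\section{Proofs of Lemma \ref{lem_hessian} and Proposition \ref{prop_stein}}\label{app_stein}

Write $x_i=v^\Hm B_iv$, $Z=Z(W)$, and $Z_+=Z(W+vv^\Hm)$.

\begin{proof}[Proof of Lemma \ref{lem_hessian}]
The second derivative of $h_1$ at $v$ in the direction $u$ equals
\[
u^\Hm Z_+u+\frac2m\sum_{i=1}^m\frac{(\re u^\Hm B_iv)^2}{(c_i+x_i)^2}.
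\]
The lower bound follows from $Z_+\ge Z\ge\gamma I$.
By the Cauchy-Schwarz inequality, $(\re u^\Hm B_iv)^2\le x_i\,u^\Hm B_iu$.
Moreover,
\[
\frac{x_i}{(c_i+x_i)^2}\le\frac1{c_i}-\frac1{c_i+x_i}.
\]
Hence the second term is at most $2u^\Hm(Z_+-Z)u\le2u^\Hm Z_+u$.
Lastly, $Z_+\le I$ by definition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_stein}]
Let $b=Sg$.
The optimality condition for $v=v_1(b)$ reads $Z_+v=b$.
Define $\theta\coloneqq b^\Hm v=v^\Hm Z_+v\ge0$ and $t\coloneqq\|v\|^2$.

We first bound $\theta$.
The numbers $w_i=x_i/c_i$ have mean $v^\Hm R(W)v\le t$.
The function $w\mapsto w/(1+w)$ is concave and increasing, so
\[
\theta=t-\frac1m\sum_{i=1}^m\frac{w_i}{1+w_i}\ge\frac{t^2}{1+t}\ge2at-a^2(1+t)\ge at-a^2 .
\]
The middle inequality is $(t-a(1+t))^2\ge0$, and the last uses $a\le1$.
Therefore,
\[
\theta\le\|b\|\sqrt t\le\frac{\|b\|^2}{2a}+\frac{at}2\le\frac{\|b\|^2}{2a}+\frac{\theta+a^2}2 .
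\]
Rearranging and taking expectations, we obtain
\begin{equation}\label{eq_theta}
\E[\theta]\le a^2+\frac{\tr S^2}a .
\end{equation}
By convexity, $\Delta(W_+)-\Delta(W)\le\tr(Z_+vv^\Hm)=\theta$.
This proves the first claim.

The map $v_1$ is the inverse of the smooth map $v\mapsto Z(W+vv^\Hm)v$, whose derivative is $H\coloneqq\nabla^2h_1(v)$.
So $v_1$ is smooth, with the bounded derivative $H^{-1}$.
By Lemma \ref{lem_hessian}, $H^{-1}\ge Z_+^{-1}/3$ on $\mathbb R^{2D}$.
Let $\tr_{\mathbb R}$ denote the trace of an operator on $\mathbb R^{2D}$; for a Hermitian matrix, it is twice the usual trace.
Gaussian integration by parts in the $2D$ real coordinates of $g$, each of variance $1/2$, gives
\begin{align*}
\E[\theta]=\E\left[\re g^\Hm Sv_1(Sg)\right]&=\tfrac12\E\left[\tr_{\mathbb R}(SH^{-1}S)\right]\\
&\ge\tfrac16\E\left[\tr_{\mathbb R}(SZ_+^{-1}S)\right]=\tfrac13\E\left[\tr(S^2Z_+^{-1})\right].
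\end{align*}
Together with \eqref{eq_theta}, this proves the second claim.
\end{proof}

\section{Proofs of Theorem \ref{thm_main} and Proposition \ref{prop_batch}}\label{app_main}

In Sections \ref{app_solver}--\ref{app_empirical}, the matrices $B_1,\dots,B_m$ are fixed and arbitrary, with unit trace.

\subsection{The Inner Solver}\label{app_solver}

\begin{lemma}\label{lem_solver}
If $Z(W)\ge\gamma I$, then for $s\in\{0,1\}$ and every $b$,
\[
\E\left\|\Solve_s(W,b)-v_s(b)\right\|^2\le2^{-L}\|b\|^2/\gamma^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi(\xi)=\xi/(1+s\|\xi\|^2)$.
Its Jacobian is symmetric, with eigenvalues $1/(1+y)$ and $(1-y)/(1+y)^2$, where $y=s\|\xi\|^2$.
Hence $\psi$ is $1$-Lipschitz.
We have $\phi_i(v)=c_i^{-1/2}B_i^{1/2}\psi(c_i^{-1/2}B_i^{1/2}v)$ and $\|B_i\|\le1$.
With $d=v-u$, it follows that
\[
\|\phi_i(v)-\phi_i(u)\|^2\le d^\Hm B_id/c_i^2 .
\]
Write $R=R(W)$.
As $\tr B_i=1$, we have $\pi_i=1/(mc_i\tr R)$.
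The search direction in each step is an unbiased estimate of $\nabla h_s(v)$.
Because $R\le I$, its variance is at most
\[
\sum_{i=1}^m\frac{\|\phi_i(v)-\phi_i(u)\|^2}{m^2\pi_i}\le(\tr R)\,d^\Hm Rd\le D\|v-u\|^2 .
\]

Since $\gamma I\le\nabla^2h_s\le3I$ and $\eta\le1/3$, an exact gradient step multiplies the distance to $v_s(b)$ by at most $1-\eta\gamma$.
Let $e_t$ be the expected squared distance to $v_s(b)$ after $t$ steps of an epoch.
Using $2\eta^2D=\eta\gamma/8$, we get
\[
e_{t+1}\le(1-\eta\gamma)e_t+2\eta^2D(e_t+e_0)=\left(1-\tfrac78\eta\gamma\right)e_t+\tfrac18\eta\gamma\,e_0 .
\]
At the end of the epoch, $\eta\gamma t\ge2$, so $e_t\le(\exp(-7/4)+1/7)e_0\le e_0/2$.
The initial squared distance is $\|v_s(b)\|^2\le\|b\|^2/\gamma^2$.
\end{proof}

Consider step $j$ of a repair, starting from $W$.
Define
\begin{equation}\label{eq_ideal}
M\coloneqq4\gamma Z(W)^{-1},\qquad S\coloneqq\sqrt{a^3/D}\,M^j,\qquad v^\circ\coloneqq v_1(Sg).
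\end{equation}
Thus $v^\circ$ is the vector that exact solves would produce.
Call the step \emph{accurate} if the computed vector $v$ satisfies $\|vv^\Hm-v^\circ(v^\circ)^\Hm\|\le\gamma^2/D$.

\begin{lemma}\label{lem_accurate}
Given $W$ with $Z(W)\ge\gamma I$, the step is accurate with probability at least $1-\gamma/(Kp)$.
\end{lemma}

\begin{proof}
Write $\zeta=2^{-L/2}\le1$ and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$.
Let $b_k$ be the value of $b$ after $k$ calls to $\Solve_0$.
Then $\|b_0\|_{L^2}=a^{3/2}\le1$ and $\|M\|\le4$.
By Lemma \ref{lem_solver}, $\|b_{k+1}-Mb_k\|_{L^2}\le4\zeta\|b_k\|_{L^2}$.
Induction on $k$ gives
\[
\|b_k\|_{L^2}\le8^k,\qquad\|b_k-M^kb_0\|_{L^2}\le\zeta8^k .
\]
Notice that $M^jb_0=Sg$.
Lemma \ref{lem_solver} and the Lipschitz continuity of $v_1$ now give
\[
\|v-v^\circ\|_{L^2}\le2\zeta8^j/\gamma,\qquad\|v\|_{L^2}\le2\cdot8^j/\gamma,\qquad\|v^\circ\|_{L^2}\le8^j/\gamma .
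\]
We have $\|vv^\Hm-v^\circ(v^\circ)^\Hm\|\le\|v-v^\circ\|(\|v\|+\|v^\circ\|)$, and the right-hand side has expectation at most $6\zeta64^p/\gamma^2$.
By Markov's inequality, the step is inaccurate with probability at most $6\zeta64^pD/\gamma^4$.
This is at most $\gamma/(Kp)$ by the choice of $L$.
\end{proof}

\subsection{One Repair}

A \emph{corrected} repair is one in which $v$ is replaced by $v^\circ$ in every inaccurate step.
It serves only the analysis.

\begin{lemma}\label{lem_repair}
Let a corrected repair start from $W_0$ with $Z(W_0)\ge\gamma I$ and end at $W_p$.
Then
\[
\E[\Delta(W_p)]\le\Delta(W_0)+2p(a^2+\gamma^2),
\]
and $Z(W_p)\ge2\gamma I$ with probability at least $1-\gamma/K$.
\end{lemma}

\begin{proof}
Let $W_j$ be the matrix before step $j$.
Let $M_j$ and $S_j$ for $j\le p$, and $v_j^\circ$ for $j<p$, be the corresponding quantities in \eqref{eq_ideal}.
Put $W_j^+=W_j+v_j^\circ(v_j^\circ)^\Hm$.
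In a corrected repair, we always have
\begin{equation}\label{eq_sandwich}
W_j^+\le W_{j+1}\le W_j^++\frac{2\gamma^2}DI .
\end{equation}
In particular, $Z(W_j)\ge\gamma I$ for all $j$, and
\[
0<M_{j+1}\le4\gamma Z(W_j^+)^{-1}\le M_j\le4I .
\]

We use the following fact: if $0\le X\le Y$ and $k\ge0$ is an integer, then $\tr X^{k+1}\le\tr(Y^kX)$.
Indeed, let $u$ be a unit eigenvector of $X$ with eigenvalue $\lambda$.
Jensen's inequality gives $u^\Hm Y^ku\ge(u^\Hm Yu)^k\ge\lambda^k$.
It remains to multiply by $\lambda$ and sum over an eigenbasis of $X$.

The fact implies
\[
\tr M_{j+1}^{2j+2}\le4\tr M_{j+1}^{2j+1}\le4\tr\left(M_j^{2j}M_{j+1}\right)\le16\gamma\tr\left(M_j^{2j}Z(W_j^+)^{-1}\right).
\]
Let $y_j=\E[\tr S_j^2]$.
Multiply the last display by $a^3/D$ and apply Proposition \ref{prop_stein} conditionally on $W_j$.
This gives
\[
y_{j+1}\le48\gamma\left(a^2+y_j/a\right).
\]
Since $y_0=a^3$ and $a=96\gamma$, induction shows that $y_j\le a^3$ for all $j\le p$.

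By Proposition \ref{prop_stein} again, $\E[\Delta(W_j^+)-\Delta(W_j)]\le2a^2$.
By \eqref{eq_sandwich} and the monotonicity of $F$, we have $\Delta(W_{j+1})\le\Delta(W_j^+)+2\gamma^2$.
Summing over $j$ proves the first claim.

The bound $y_p\le a^3$ says that $\E[\tr M_p^{2p}]\le D$.
If $Z(W_p)$ has an eigenvalue below $2\gamma$, then $\tr M_p^{2p}>4^p$.
By Markov's inequality, this has probability at most $D4^{-p}\le\gamma/K$.
\end{proof}

\subsection{The Error on the Subsample}\label{app_empirical}

\begin{lemma}\label{lem_empirical}
The output satisfies $\E[F(\hat\rho)-F^\star]=O(\gamma\ell)$.
\end{lemma}

\begin{proof}
Consider an auxiliary run with the same random draws as the algorithm.
It uses corrected repairs, and it halts as soon as a stage ends without $Z(W)\ge2\gamma I$.
Initially, $Z(2I)\ge I/2\ge2\gamma I$.
By Proposition \ref{prop_shrink}, every repair in this run starts with $Z(W)\ge\gamma I$.

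Let $\delta_k$ be the expectation of $\Delta(W)$ after stage $k$ of the auxiliary run, counting zero if the run has halted by then.
Proposition \ref{prop_shrink} gives $\delta_0\le2D$.
Since $\Delta\ge0$, Proposition \ref{prop_shrink} and Lemma \ref{lem_repair} give
\[
\delta_k\le(1-\gamma)\delta_{k-1}+\gamma^2+2p(a^2+\gamma^2).
\]
Therefore,
\[
\delta_K\le2D\exp(-\gamma K)+\gamma+2p(96^2+1)\gamma=O(\gamma\ell).
\]

By Lemmas \ref{lem_accurate} and \ref{lem_repair} and a union bound, the auxiliary run makes a correction or halts with probability at most $2\gamma$.
Outside this event, it coincides with the algorithm, and \eqref{eq_normalize} gives
\[
F(\hat\rho)-F^\star\le\Delta(W)-\log(1-\gamma)\le\Delta(W)+2\gamma .
\]
On this event, we use $\hat\rho\ge\gamma I/D$ and $F^\star\ge0$, which give $F(\hat\rho)-F^\star\le\ell$.
The expected error is thus at most $\delta_K+2\gamma+2\gamma\ell$.
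\end{proof}

\subsection{From the Subsample to the Data-Set}

\begin{lemma}\label{lem_population}
The output satisfies $\E[f(\hat\rho)-f^\star]=O(\gamma\ell^2)$.
\end{lemma}

\begin{proof}
Let $r=Kp$.
For $U\in\mathbb C^{D\times r}$ with $\|U\|_F^2\le1-\gamma$, define
\[
\rho_U\coloneqq UU^\Hm+\frac{1-\|U\|_F^2}DI\ge\frac\gamma DI .
\]
The output $\hat\rho$ is always of this form.
The admissible matrices $U$ form a ball of radius less than $1$ in $\mathbb R^{2Dr}$.
For $\xi=\gamma^2/(4D)$, this ball has a $\xi$-net of at most $(3/\xi)^{2Dr}$ points.
Let $\mathcal N$ be the corresponding set of density matrices.
Since $r=O(\ell^2/\gamma)$, we have $(\log|\mathcal N|)/m=O(\gamma\ell)$.

If $\|U-U'\|_F\le\xi$, then $\|\rho_U-\rho_{U'}\|\le4\xi=\gamma^2/D$.
Each of $\rho_U$ and $\rho_{U'}$ is then at most $1+\gamma$ times the other.
So there is a $\rho'\in\mathcal N$ with
\begin{equation}\label{eq_net}
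|f(\rho')-f(\hat\rho)|\le\gamma,\qquad|F(\rho')-F(\hat\rho)|\le\gamma .
\end{equation}

Fix $\rho\in\mathcal N$, and let $A$ be uniform on the data-set.
Define
\[
Y\coloneqq\sqrt{\frac{\tr(A\rho)}{\tr(A\rho^\star)}}\ge\exp(-\ell/2),\qquad G(\rho)\coloneqq1-\E[Y].
\]
The first-order optimality condition for $\rho^\star$ gives $\E[Y^2]\le1$.
Hence $\E[(1-Y)^2]\le2G(\rho)$.
For $y\ge\exp(-\ell/2)$, we have
\[
-\log y\le(1-y)+2\ell(1-y)^2 .
\]
For $y\ge1/2$, this follows from $-\log y\le(1-y)+(1-y)^2$, and for $y<1/2$, from $-\log y\le\ell/2$.
Consequently,
\begin{equation}\label{eq_hellinger}
f(\rho)-f^\star=-2\E[\log Y]\le(2+8\ell)G(\rho).
\end{equation}

Let $\Gamma(\rho)=G(\rho)-\frac12(F(\rho)-F(\rho^\star))$.
By the independence of $B_1,\dots,B_m$,
\[
\E\left[\exp(m\Gamma(\rho))\right]=\exp(mG(\rho))\,(1-G(\rho))^m\le1 .
\]
Summing over $\mathcal N$ and applying Jensen's inequality, we get $\E[\max_{\rho\in\mathcal N}\Gamma(\rho)]\le(\log|\mathcal N|)/m$.
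Now use $F(\rho^\star)\ge F^\star$, \eqref{eq_net}, and Lemma \ref{lem_empirical} to obtain
\[
\E[G(\rho')]\le\frac12\E\left[F(\hat\rho)+\gamma-F^\star\right]+\frac{\log|\mathcal N|}m=O(\gamma\ell).
\]
The lemma follows from \eqref{eq_hellinger} and \eqref{eq_net}.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem \ref{thm_main}]
With $\gamma=c\,\varepsilon/\log^2(D/\varepsilon)$ and $c\le1/96$, we have $\ell=O(\log(1/c)\log(D/\varepsilon))$.
By Lemma \ref{lem_population}, the expected error is $O(c\log^2(1/c))\,\varepsilon$.
This is at most $\varepsilon$ for a small enough absolute constant $c$.

The algorithm calls the subroutine at most $Kp^2=O(\ell^3/\gamma)$ times.
Each call has $L=O(\ell)$ epochs, and each epoch uses $m+O(D/\gamma^2)$ products.
After an update, $c_i$ increases by $v^\Hm B_iv+\gamma^2/D$, which takes $m$ more products.
The total is $O(D\ell^6/\gamma^3)$ products.

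Each product is accompanied by $O(D+\log m)$ other operations, including the sampling from $\pi$.
A shrink costs $O(m+DKp)$ operations, which is negligible in comparison.
The algorithm stores the $m$ sampled indices, the numbers $c_i$, and $Kp+O(1)$ vectors.
The matrix $U$ has $Kp=O(\ell^2/\gamma)$ columns.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_batch}]
Let $h$ be $\mu$-strongly convex and $\beta$-smooth, with minimizer $v^\star$.
Then $t$ iterations of accelerated gradient descent from $0$ yield a point $v$ with
\[
h(v)-h(v^\star)\le\frac{\mu+\beta}2\exp\left(-t\sqrt{\mu/\beta}\right)\|v^\star\|^2 ;
\]
see \cite[Theorem 3.18]{Bubeck}.
With $\mu=\gamma$ and $\beta=3$, this gives
\[
\|v-v^\star\|^2\le\frac4\gamma\exp\left(-t\sqrt{\gamma/3}\right)\|v^\star\|^2 .
\]
Thus $t=O(\ell/\sqrt\gamma)$ iterations, of one pass each, achieve the conclusion of Lemma \ref{lem_solver}.
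That conclusion is the only property of the subroutine used in the proof of Lemma \ref{lem_empirical}.
Here $F=f$, so the expected error is $O(\gamma\ell)$, which is at most $\varepsilon$ for small enough $c$.
The number of passes is $O(Kp^2\ell/\sqrt\gamma)=\tilde O(\varepsilon^{-3/2})$.
\end{proof}

\section{Proof of Proposition \ref{prop_lower}}\label{app_lower}

Let $N=D/8$.
Let $a_n$ be the standard basis vector with index $i_n$, where $i_1,\dots,i_N$ are independent and uniform on $\{1,\dots,D\}$.
The state $(A_1+\dots+A_N)/N$ shows that $f^\star\le\log N$.
Condition on the internal randomness of the algorithm, and assume without loss of generality that it never reads an entry twice.

Call $n$ \emph{exposed} if the algorithm reads the non-zero entry of $a_n$, or reads more than $D/2$ entries of $a_n$.
At most $2Q/D$ indices satisfy the second condition.
Each of the first $D/2$ reads of a vector finds its non-zero entry with conditional probability at most $2/D$.
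So the expected number of exposed indices is at most $4Q/D$.

Now condition also on everything the algorithm has read, which fixes its output $\hat\rho$.
If $n$ is not exposed, then $i_n$ is uniform on at least $D/2$ unread positions.
As $\tr\hat\rho=1$, Jensen's inequality shows that the conditional expectation of $-\log\tr(A_n\hat\rho)$ is at least $\log(D/2)$.
The losses of the exposed indices are non-negative.
Hence
\[
\E[f(\hat\rho)-f^\star]\ge\left(1-\frac{4Q}{DN}\right)\log\frac D2-\log\frac D8\ge\log4-\frac{32Q\log D}{D^2}.
\]
The left-hand side is at most $1/2$ by assumption, so $Q\ge D^2/(40\log D)$.

\end{document}
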